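# A Short Convergence Proof for the Extended Newton-type Method for Generalized Equations with Closed Graph under $(n,\alpha)$-point-based Approximation

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $X$ and $Y$ be Banach spaces, let $f$ have an $(n,\alpha)$-point-based approximation $A$, and let $F$ be a set-valued mapping such that $f+F$ has closed graph. Khaton and Rashid gave a semilocal convergence theorem for the extended Newton-type method applied to $0\in f(x)+F(x)$. It assumes that $(A(\bar x,\cdot)+F)^{-1}$ is Lipschitz-like, that $f+F$ satisfies a semicontinuity condition at $\bar x$, and that the constants and the residual at $\bar x$ obey explicit bounds. It concludes that every sequence generated from a point near $\bar x$ converges to a solution. We give a short, self-contained proof that applies one geometric-series lemma twice and invokes no fixed point or perturbation theorem. The proof works under weaker bounds, does not need the semicontinuity condition, and gives an explicit radius of convergence. Closedness of the graph of $f+F$ is tacit in the original statement, and an example shows that closedness of the graph of $F$ alone is not enough.

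## 1. Introduction

Generalized equations, which go back to Robinson [1], put equations, inequality systems and variational inequalities into one form. Let $X$ and $Y$ be Banach spaces and let $\Omega\subseteq X$ be open. Given $f:\Omega\to Y$ and $F:X\rightrightarrows Y$, the problem is to find $x\in\Omega$ with

$$0\in f(x)+F(x). \tag{1}$$

When $f$ has no derivative, Newton's method needs a substitute for the linearization. For equations, Robinson [2] proposed a point-based approximation $A$ of $f$. Dontchev [3] studied the corresponding iteration $0\in A(x_k,x_{k+1})+F(x_{k+1})$ for (1), and Geoffroy and Piétrus [4] treated $(n,\alpha)$-point-based approximations. Under a Lipschitz-like hypothesis the subproblems may have many solutions, and these results give the existence of some convergent sequence.

To make every sequence converge, one takes steps of nearly minimal length. This rule appears in the Gauss–Newton method of Burke and Ferris [5]. Rashid et al. [6] applied it to (1) for smooth $f$, and Rashid [7] for nonsmooth $f$. Put

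$$\mathcal M(x):=\{d\in X:\ x+d\in\Omega,\ \ 0\in A(x,x+d)+F(x+d)\}.$$

**Algorithm 1** (extended Newton-type method). Fix $\eta>1$ and $x_0\in\Omega$. For $k=0,1,\dots$, stop if $0\in\mathcal M(x_k)$. Otherwise take $d_k\in\mathcal M(x_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,\mathcal M(x_k))$ and put $x_{k+1}:=x_k+d_k$.

Khaton and Rashid [8, Theorem 2] established semilocal convergence of Algorithm 1 under $(n,\alpha)$-point-based approximation. Their proof, the only one of this theorem that we know, has four parts. An iteration shows that the Lipschitz-like property passes to the nearby subproblems. A lemma from [6] converts that property into an error bound. The fixed point theorem of Dontchev and Hager [9] shows that the subproblems are solvable. Finally, an induction with doubly exponential bounds controls the iterates.

Related results also separate a perturbation theorem from the analysis of the iterates. Adly, Cibulka and Ngai [10] and Cuong [11] rely on the stability of metric regularity, which in [11] is derived from the set-valued contraction principle. Kantorovich-type theorems under metric regularity were given by Cibulka et al. [12] and by Klatte and Kummer [13].

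Our proof treats both levels with one lemma. We follow a point $z$ together with a residual $w$, and rescale the norms of $X$ and $Y$. The iteration that solves a subproblem and the Newton iteration then satisfy the same inequalities,

$$|z'-z|\le q|w|,\qquad |w'|\le q|w|,\qquad\text{with } q\le\tfrac12 .$$

Such steps never leave the set $|z-\bar x|+|w|\le1$, and they converge. Thus a single region serves for the whole proof, and the Lipschitz-like property never has to be transferred to another mapping.

The ingredients are classical. The correction step in Lemma 2 is that of Graves [14], and it also occurs in [3, 8]. Treating open mapping arguments and Newton's method by one induction principle is an idea of Pták [15]. Invariant regions like ours occur in Dmitruk, Milyutin and Osmolovskii [16] and in Khanh, Kruger and Thao [17, Theorem 2.4]. Roubal [18, Lemma 3.1] uses a similar residual lemma for the semismooth\* Newton method. Our contribution is the scaling that lets one lemma do all the work within the constants of [8], together with an estimate of the first step that removes one hypothesis.

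Section 2 contains the definitions and the theorem of [8]. Section 3 contains the proof and its consequences. Section 4 gives an example concerning closedness, and Section 5 concludes.

## 2. Preliminaries

The spaces $X$ and $Y$ may be real or complex. We write $\mathbb B_r(x)$ for a closed ball and $\operatorname{gph}$ for the graph of a mapping, and we set $\operatorname{dist}(x,\varnothing)=\infty$. Fix an integer $n\ge1$ and a number $\alpha>0$, and put

$$p:=n+\alpha>1,\qquad \pi_{n,\alpha}:=\prod_{i=1}^n(\alpha+i)>1 .$$

**Definition 1.** A mapping $\Gamma:Y\rightrightarrows X$ is *Lipschitz-like on $\mathbb B_{r_{\bar y}}(\bar y)$ relative to $\mathbb B_{r_{\bar x}}(\bar x)$ with constant $M$* if

$$\operatorname{dist}(x,\Gamma(y_2))\le M\|y_1-y_2\|$$

whenever $y_1,y_2\in\mathbb B_{r_{\bar y}}(\bar y)$ and $x\in\Gamma(y_1)\cap\mathbb B_{r_{\bar x}}(\bar x)$.

**Definition 2** ([4]). A function $A:\Omega\times\Omega\to Y$ is an *$(n,\alpha)$-point-based approximation* of $f$ with constant $L>0$ if, for all $u,v\in\Omega$,

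- **(A1)** $\|f(v)-A(u,v)\|\le (L/\pi_{n,\alpha})\|u-v\|^p$;
- **(A2)** $A(u,\cdot)-A(v,\cdot)$ is Lipschitz on $\Omega$ with constant $L\|u-v\|^\alpha$.

For $u\in\Omega$, define $R_u:=A(u,\cdot)+F(\cdot)$ on $\Omega$. By (A1), $R_u(u)=f(u)+F(u)$. We call $u^+$ a *successor* of $u$ if

$$0\in R_u(u^+)\quad\text{and}\quad\|u^+-u\|\le\eta\operatorname{dist}(u,R_u^{-1}(0)).$$

If Algorithm 1 stops at $u$, then $u$ solves (1) and is its own only successor. We continue such a run as a constant sequence. The sequences generated by Algorithm 1 are then exactly the sequences of successors.

We use the following assumptions.

- **(i)** $A$ is an $(n,\alpha)$-point-based approximation of $f$ on $\Omega$ with constant $L$.
- **(ii)** $\bar y\in f(\bar x)+F(\bar x)$, $\mathbb B_{r_{\bar x}}(\bar x)\subseteq\Omega$, and $R_{\bar x}^{-1}$ is Lipschitz-like on $\mathbb B_{r_{\bar y}}(\bar y)$ relative to $\mathbb B_{r_{\bar x}}(\bar x)$ with constant $M$, where $r_{\bar x},r_{\bar y},M>0$.
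- **(iii)** $\operatorname{gph}(f+F)$ is closed in $\Omega\times Y$.

The theorem to be proved is the following.

**Theorem 1** (Khaton and Rashid [8, Theorem 2]). *Let $\eta>1$ and assume (i)–(iii), with $\Omega$ convex and $\mathbb B_{r_{\bar x}}(\bar x)\subseteq\operatorname{dom}F$. Suppose that*

$$\bar r:=\min\left\{r_{\bar y}-\frac{Lr_{\bar x}^{p}(3^p+2^p)}{2^p\,\pi_{n,\alpha}},\ \frac{r_{\bar x}(2^\alpha-MLr_{\bar x}^\alpha)}{4\cdot2^\alpha M}\right\}>0,$$

*and that $\delta>0$ satisfies*

- **(a)** $\delta\le\min\left\{\dfrac{r_{\bar x}}4,\ \dfrac{\bar r\,\pi_{n,\alpha}}{4^p},\ \left(\dfrac{r_{\bar y}\,\pi_{n,\alpha}}{L(3^p+2^p+1)}\right)^{1/p},\ 1\right\}$;
- **(b)** $(M+1)L(2^{\alpha+1}\eta\delta^\alpha+r_{\bar x}^\alpha)\le2^\alpha$;
- **(c)** $\|\bar y\|<L\delta^p/\pi_{n,\alpha}$.

*Suppose also that*

$$\lim_{x\to\bar x}\operatorname{dist}(\bar y,A(x,x)+F(x))=0. \tag{2}$$

*Then, for some $\hat\delta>0$, every sequence generated by Algorithm 1 from a point of $\mathbb B_{\hat\delta}(\bar x)$ converges to a solution of (1).*

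**Remark 1.** Assumption (iii) holds when $f$ is continuous and $F$ has closed graph. The statement in [8] lists only the second of these conditions. Continuity of $f$ follows from the standing assumptions of [8, Section 2], is listed in [8, Corollary 1], and is used when the proof there passes to the limit. Section 4 shows that the statement is false if it is simply omitted.

## 3. Convergence Analysis

Throughout this section, $\eta>1$ and (i)–(iii) hold. Then every $R_u$ has closed graph in $\Omega\times Y$. Indeed, $R_u$ is obtained from $f+F$ by adding the function

$$A(u,\cdot)-f=[A(u,\cdot)-A(v,\cdot)]+[A(v,\cdot)-f],$$

which is continuous at each $v\in\Omega$ by (A2) and (A1).

For $\delta>0$ put $\varepsilon:=L\delta^p/\pi_{n,\alpha}$. In place of (a)–(c) we need only

$$\delta\le\min\{r_{\bar x},1\},\qquad(2^p+3)\varepsilon\le r_{\bar y},\qquad(2\eta+1)ML\delta^\alpha<1,\qquad\|\bar y\|<\varepsilon. \tag{3}$$

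Rescale the norms by $|x|:=\|x\|/\delta$ on $X$ and $|y|:=\|y\|/\varepsilon$ on $Y$. Then (A1) reads

$$|f(v)-A(u,v)|\le|u-v|^p. \tag{4}$$

Define

$$D:=\{(z,w)\in X\times Y:\ |z-\bar x|+|w|\le1\}.$$

Under (3) we have $D\subseteq\Omega\times Y$ and $|\bar y|<1$. A passage from $(z,w)$ to $(z',w')$ is called a *$q$-step* if

$$|z'-z|\le q|w|\quad\text{and}\quad|w'|\le q|w|.$$

**Lemma 1.** *Let $0<q\le\frac12$. A $q$-step that starts in $D$ ends in $D$. An infinite chain $(z_k,w_k)$ of $q$-steps in $D$ converges to a point $(z^*,0)\in D$, and $|z_k-z^*|\le\frac q{1-q}|w_k|$ for every $k$.*

*Proof.* The first assertion follows from $|z'-\bar x|+|w'|\le|z-\bar x|+2q|w|$. For the second, $|w_{k+j}|\le q^j|w_k|$, so $\sum_{j\ge k}|z_{j+1}-z_j|\le\frac q{1-q}|w_k|$. It remains to note that $X$ is complete and $D$ is closed. ∎

The first application of Lemma 1 solves the subproblem.

**Lemma 2.** *Assume (3). Let $|u-\bar x|\le1$ and $(z,w)\in D\cap\operatorname{gph}R_u$. Then $u$ has a successor, and every successor $u^+$ satisfies*

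$$|u^+-u|\le\eta|u-z|+\tfrac12|w|. \tag{5}$$

*Proof.* Put $q:=1/(2\eta+1)$ and $g:=A(\bar x,\cdot)-A(u,\cdot)$, so that $R_{\bar x}=R_u+g$. By (4),

$$|g(z)|\le|\bar x-z|^p+|u-z|^p\le1+2^p.$$

Since $|w|\le1$ and $|\bar y|<1$, it follows from (3) that $g(z)$ and $w+g(z)$ both lie in $\mathbb B_{r_{\bar y}}(\bar y)$. Moreover, $w+g(z)\in R_{\bar x}(z)$, $z\in\mathbb B_{r_{\bar x}}(\bar x)$ and $M<q/(L\delta^\alpha)$. Hence (ii) provides $z'\in\Omega$ with

$$g(z)\in R_{\bar x}(z'),\qquad\|z'-z\|\le\frac q{L\delta^\alpha}\|w\|$$

(take $z'=z$ if $w=0$). Then $w':=g(z)-g(z')\in R_u(z')$. By (A2), $g$ is Lipschitz with constant $L\delta^\alpha$ in the original norms. Therefore

$$|w'|\le q|w|,\qquad|z'-z|\le\frac{q\,\delta^{n-1}}{\pi_{n,\alpha}}|w|\le q|w|. \tag{6}$$

Thus every point of $D\cap\operatorname{gph}R_u$ admits a $q$-step within $\operatorname{gph}R_u$. By Lemma 1 we can repeat this indefinitely. As the graph is closed, the limit gives $z^*\in R_u^{-1}(0)$ with

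$$|z^*-z|\le\frac q{1-q}|w|=\frac{|w|}{2\eta}.$$

In particular, $\operatorname{dist}(u,R_u^{-1}(0))$ is finite. If it is positive, a successor exists because $\eta>1$. If it is zero, $u$ itself is a successor, by closedness. Every successor satisfies $|u^+-u|\le\eta|z^*-u|$, which gives (5). ∎

The second application of Lemma 1 gives the main result.

**Theorem 2.** *Let $\eta>1$, assume (i)–(iii), and let $\delta>0$ satisfy (3). Put*

$$\hat\delta:=\frac{\delta}{2\eta+2}\left(1-\frac{\|\bar y\|}{\varepsilon}\right).$$

*Then Algorithm 1 is well defined for every $x_0\in\mathbb B_{\hat\delta}(\bar x)$, whichever admissible steps are chosen. Every sequence that it generates from such a point stays in $\mathbb B_\delta(\bar x)$ and converges to a solution $x^*$ of (1).*

*Proof.* Whenever $x_{k+1}$ is a successor of $x_k$, put

$$s_k:=|x_{k+1}-x_k|,\qquad w_{k+1}:=f(x_{k+1})-A(x_k,x_{k+1}).$$

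From $-A(x_k,x_{k+1})\in F(x_{k+1})$ and (4) we get

$$w_{k+1}\in(f+F)(x_{k+1})=R_{x_{k+1}}(x_{k+1}),\qquad|w_{k+1}|\le s_k^p. \tag{7}$$

*The first step enters $D$.* Let $\sigma:=|x_0-\bar x|$, so that $(2\eta+2)\sigma+|\bar y|\le1$. The vector $w:=\bar y+A(x_0,\bar x)-f(\bar x)$ belongs to $R_{x_0}(\bar x)$, and $|w|\le|\bar y|+\sigma\le1$ by (4). Lemma 2 with $u=x_0$ and $z=\bar x$ shows that $x_1$ exists and that every choice of it satisfies

$$\sigma+2s_0\le(2\eta+2)\sigma+|\bar y|\le1.$$

Hence $s_0\le\frac12$ and $|x_1-\bar x|+|w_1|\le\sigma+s_0+s_0^p\le1$. That is, $(x_1,w_1)\in D$.

*All later steps are $\frac12$-steps.* Suppose that $k\ge1$ and $(x_k,w_k)\in D$. By (7), Lemma 2 applies with $u=z=x_k$ and $w=w_k$. So $x_{k+1}$ exists, and every choice of it satisfies

$$s_k\le\tfrac12|w_k|,\qquad|w_{k+1}|\le s_k^p\le\tfrac12|w_k|.$$

By Lemma 1, the pairs $(x_k,w_k)$ remain in $D$ and converge to some $(x^*,0)\in D$. They lie in $\operatorname{gph}(f+F)$ by (7), so (iii) gives $0\in f(x^*)+F(x^*)$. ∎

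*Proof of Theorem 1.* It suffices to check (3). Condition (a) gives $\delta\le\min\{r_{\bar x},1\}$ and $(2^p+3)\varepsilon\le(3^p+2^p+1)\varepsilon\le r_{\bar y}$. Dividing (b) by $2^\alpha$ and using $r_{\bar x}/2\ge\delta$ gives $(2\eta+1)(M+1)L\delta^\alpha\le1$, hence $(2\eta+1)ML\delta^\alpha<1$. Condition (c) says that $\|\bar y\|<\varepsilon$. ∎

The rest of this section records consequences of the same argument. The first contains the local result [8, Corollary 1].

**Corollary 1.** *Let $\eta>1$ and assume (i)–(iii) with $\bar y=0$. Then every sequence generated by Algorithm 1 from a point sufficiently near $\bar x$ converges to a solution of (1).*

*Proof.* Every sufficiently small $\delta>0$ satisfies (3). ∎

**Corollary 2.** *Under the assumptions of Theorem 2, the convergence has order at least $p=n+\alpha$. More precisely,*

$$\|x_{k+1}-x^*\|\le\frac{\delta^{1-p}}{(1-2^{1-p})^{p}}\,\|x_k-x^*\|^p\qquad(k\ge0).$$

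*Proof.* Lemma 1, (7) and $s_k\le\frac12$ give $|x_{k+1}-x^*|\le|w_{k+1}|\le s_k^p\le2^{1-p}s_k$. By the triangle inequality, $|x_k-x^*|\ge(1-2^{1-p})s_k$. Substitute this into $|x_{k+1}-x^*|\le s_k^p$. ∎

**Remark 2.** The proof in [8] also records the estimate

$$\|x_{k+1}-x_k\|\le t\,\pi_{n,\alpha}^{-p^k}\,\delta,\qquad t:=\frac{2^\alpha\eta ML\delta^\alpha}{2^\alpha-MLr_{\bar x}^\alpha}\le\frac12 .$$

Under the hypotheses of Theorem 1, our argument gives this too. In Lemma 2 take $q:=t/(\eta+t)$. Then $q<\frac12$, and $q>ML\delta^\alpha$ because $r_{\bar x}/2>\delta$. If the factor $1/\pi_{n,\alpha}$ in (6) is kept when the steps are summed, (5) holds with $t/\pi_{n,\alpha}$ in place of $\frac12$. Since $|\bar y|<1$, we get $s_0\le t/\pi_{n,\alpha}$ once $\hat\delta$ is small enough. We also get $s_{k+1}\le t\,s_k^p$, and the estimate follows by induction.

**Remark 3.** Theorem 2 uses neither (2) nor the inclusion $\mathbb B_{r_{\bar x}}(\bar x)\subseteq\operatorname{dom}F$. Both fail when $\bar x$ lies on the boundary of $\operatorname{dom}F$. This happens for a variational inequality whenever $\bar x$ is on the boundary of the feasible set.

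## 4. An Example on Closedness

The following example shows that (iii) cannot be replaced in Theorem 1 by closedness of $\operatorname{gph}F$. It plays no part in the proofs above.

**Example 1.** Let $\Omega=X=\mathbb R^2$ with the Euclidean norm, $Y=\mathbb R$, $F\equiv\{0\}$ and $n=\alpha=1$. For $v=(v_1,v_2)$ define

$$f(v):=\begin{cases}v_1,&v\ne0,\\10,&v=0,\end{cases}\qquad A(u,v):=f(v)+\frac{(u_1-v_1)^2}{20}.$$

Then (i) holds with $L=1/10$. Take

$$\bar y=10^{-6},\qquad\bar x=(\bar y,0),\qquad r_{\bar x}=r_{\bar y}=1,\qquad M=\eta=2,\qquad\delta=10^{-2}.$$

To check (ii), consider $h(s):=s+(s-\bar y)^2/20$ on $[\bar y-2,\bar y+2]$. Since $h(\bar y)=\bar y$ and $h'\ge\frac12$, the inverse $h^{-1}$ is defined and $2$-Lipschitz on $\mathbb B_1(\bar y)$. For $y\in\mathbb B_1(\bar y)$, the line $\ell_y:=\{h^{-1}(y)\}\times\mathbb R$ satisfies

$$R_{\bar x}^{-1}(y)\cap\mathbb B_1(\bar x)\subseteq\ell_y\setminus\{0\}\subseteq R_{\bar x}^{-1}(y).$$

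Deleting a point from a line does not change distances to it, so (ii) holds. Direct computation gives $\bar r=9/80$ and verifies (a)–(c). Condition (2) holds because $f$ is continuous at $\bar x$.

Now let $x=(s,0)$ with $0<|s|<1$. The set $R_x^{-1}(0)$ consists of the vertical lines through the roots of $\varphi(\tau):=\tau+(\tau-s)^2/20$. Since $\varphi(-|s|/2)<0<\varphi(0)$, one root $s'$ lies in $(-|s|/2,0)$. The roots sum to $2s-20$, so the other is less than $-17$. Thus $(s',0)$ is the point of $R_x^{-1}(0)$ nearest to $x$, and it is a successor of $x$.

Starting from $x_0=\bar x$, Algorithm 1 therefore generates a sequence that converges to the origin. The origin is not a solution, because $f(0)=10$. Hence the conclusion of Theorem 1 fails for every $\hat\delta>0$.

## 5. Concluding Remarks

When $f+F$ has closed graph, the semilocal theorem of Khaton and Rashid follows from one geometric-series lemma, applied first to the subproblem and then to the Newton sequence. The proof needs $\eta>1$, an $(n,\alpha)$-point-based approximation, the Lipschitz-like property of $R_{\bar x}^{-1}$, and the bounds (3). It does not need the auxiliary radius $\bar r$, the convexity of $\Omega$, the condition on $\operatorname{dom}F$, or the limit condition (2). Under the same assumptions it gives an explicit ball of starting points and convergence of order at least $n+\alpha$.
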